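# A short proof of the central limit theorem for the studentized area under the curve

Claude

*Autonomous unpublished manuscript*

**Abstract** Kampf, Vogel, Dykun, Rassaf & Mahabadi recently gave a central limit theorem for the studentized area under the receiver operating characteristic curve (AUC). It allows random group sizes and covers both a known score and a score fitted by logistic regression. We give a short, self-contained proof. One second-moment calculation handles the normal limit, the variance estimator and the effect of the fit together. We use neither limit theorems for U-statistics, nor the $\delta$-method, nor the asymptotic normality of the maximum-likelihood estimator. The argument needs no moments of the design and includes the true parameter zero. It also avoids differentiating the AUC, which for heavy-tailed designs need not be differentiable.

**Keywords** Area under the curve (AUC), central limit theorem, confidence interval, logistic regression, U-statistics

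**2010 MSC** 62J12, 62G20

## 1 Introduction

A diagnostic score is usually built on one group of patients, the *training set*, and judged on another, the *test set*. Its quality is often summarized by the empirical area under the curve (AUC), the proportion of case–control pairs in the test set that it orders correctly. A confidence interval for the AUC has to account for the sampling of the test set. If the target is the AUC of the true model, it has to account for the error of the fit as well.

For a known score, the theory goes back to Hoeffding [9], Sen [12] and DeLong, DeLong & Clarke-Pearson [6]. Kampf et al. [10, Theorem 1] state a studentized central limit theorem with random numbers of cases and controls, both for a known score and for a fitted logistic regression model. This is the theorem we prove here.

The proof in [10] quotes three results: the multivariate central limit theorem for U-statistics, the consistency of their covariance estimator, and the asymptotic normality of the maximum-likelihood estimator. It combines them through the $\delta$-method with an estimate from geometric measure theory and a calculation of the derivative of the AUC. Such derivatives are the usual tool for U-statistics with estimated parameters; see Randles [11], Demler et al. [7] and Feng et al. [8]. Williamson et al. [15] use instead that the true score maximizes the AUC. They require a margin condition and a rate of convergence in the supremum norm, neither of which is assumed in [10].

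Our proof has three steps. First, we center the kernel so that the random group sizes become a common factor of the numerator and the denominator. A single scalar remainder then controls both, and three of its second moments suffice. Second, the fitted score can misorder a pair only if the two true scores are close. Hence an $L^2$-error $d$ changes the AUC by $O(d^{3/2})$. Third, a counting argument bounds $d$, using only that the fitted parameter has at least the likelihood of the true one.

The individual devices are known. The first step uses Hoeffding's projection [9] and Sen's row means [12]. The comparison of the fitted kernel with the true kernel, given the training set, is taken from [10]. The second step starts from an identity of Clémençon, Lugosi & Vayatis [4, Example 1] and is of the same type as the plug-in bounds of Clémençon & Robbiano [5] and S. Agarwal [2]. The third step combines the ghost sample of Vapnik & Chervonenkis [14] with the square-root likelihood ratio, as used by Wong & Shen [16], Zhang [17] and A. Agarwal et al. [1]. Chardon, Pathak & Zhivotovskiy [3] also count cells of hyperplane arrangements to bound logistic likelihood ratios for arbitrary designs. Our contribution is to assemble these ideas into an elementary proof of the whole theorem.

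Section 2 fixes the notation and Section 3 states the theorem. In Section 4 we compare the two proofs and discuss the assumptions. All proofs are collected in the Appendix.

## 2 Preliminaries

Here we recall the AUC, its variance estimator and the logistic regression model.

The test observations $Z_1,\dots,Z_n$ are independent and identically distributed (i.i.d.). Observation $Z_i$ has a class $I_i\in\{0,1\}$, a true score $Y_i$ and a fitted score $\hat Y_i$. Let $\pi_0,\pi_1$ be the probabilities of the two classes and $\hat\pi_0,\hat\pi_1$ their relative frequencies. Put

$$k(y,y')=\mathbf 1_{\{y<y'\}}+\tfrac12\mathbf 1_{\{y=y'\}},\qquad a_{ij}=k(\hat Y_i,\hat Y_j)(1-I_i)I_j+k(\hat Y_j,\hat Y_i)(1-I_j)I_i .$$

Let $U$ and $V$ be independent, with the distributions of $Y_1$ given $I_1=0$ and given $I_1=1$, respectively. The empirical and the theoretical AUC are

$$\hat A=\frac{1}{n^2\hat\pi_0\hat\pi_1}\sum_{i<j}a_{ij},\qquad A=\mathbb E\,k(U,V).$$

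The variance estimator of [10] is $S_A^2=\hat v^T\hat\Sigma\hat v$, where

$$\hat v=\frac{1}{\hat\pi_0\hat\pi_1}\big(1,\,-\hat A\hat\pi_1,\,-\hat A\hat\pi_0\big)^T,\qquad w_i=\sum_{j=1}^n\big(a_{ij},\,2-I_i-I_j,\,I_i+I_j\big)^T,$$

$$\hat\Sigma=\frac{\sum_i w_iw_i^T}{n(n-1)(n-2)}-\frac{(\sum_i w_i)(\sum_i w_i)^T}{n^2(n-1)^2}.$$

If the relative frequencies of pairs in $\hat v$, or the sums in $\hat\Sigma$, are taken over distinct indices only, these quantities change by $O_P(1/n)$. The proof is unaffected.

In the logistic regression model, $Z_i=(X_i,I_i)\in\mathbb R^p\times\{0,1\}$ and

$$Y_i=\mathbb P(I_i=1\mid X_i)=f_{\beta_0}(X_i),\qquad f_\beta(x)=\frac1{1+\exp\{-\beta^Tx\}}.$$

The training set consists of $m$ further independent observations $(\tilde X_i,\tilde I_i)$ from the same distribution. Since $f_\beta(-x)=1-f_\beta(x)$, its likelihood is

$$L(\beta)=\prod_{i=1}^m f_\beta(W_i),\qquad W_i=(2\tilde I_i-1)\tilde X_i .$$

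The estimator $\hat\beta$ maximizes $L$, and $\hat Y_i=f_{\hat\beta}(X_i)$.

## 3 Theoretical results

We work with the two models of [10].

**Model 1.** The scores are known, i.e. $\hat Y_i=Y_i$. The distribution of $(Y_1,I_1)$ is arbitrary, ties included, subject to

$$\pi_0\pi_1>0\quad\text{and}\quad k(U,V)\text{ is not almost surely constant.}\tag{1}$$

Condition (1) is tacit in [10], and it is necessary. If it fails, then $\hat A$ is almost surely either undefined or equal to $A$.

**Model 2.** The scores come from the logistic regression model with any $\beta_0\in\mathbb R^p$. The design point $X_1$ has a Lebesgue density $q$. The direction of $D:=X_2-X_1$ has a bounded density with respect to the surface measure on the unit sphere. The size $m=m(n)$ of the training set satisfies

$$n^{2/3}\,\frac{\log(2m)}{m}\to0.\tag{2}$$

In [10] the ratio $m/n$ is bounded away from $0$ and $\infty$, which implies (2).

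**Theorem 1** (cf. [10, Theorem 1]). *In both models,*

$$\sqrt n\cdot\frac{\hat A-A}{\sqrt{S_A^2}}\to\mathcal N(0,1)\tag{3}$$

*in distribution as $n\to\infty$.*

Appendix A contains the proof. It also shows that the statistic is well defined with probability tending to one.

In particular, if $z_{1-\alpha/2}$ denotes the standard normal quantile, the interval with endpoints $\hat A\pm z_{1-\alpha/2}\sqrt{S_A^2/n}$ covers $A$ with probability tending to $1-\alpha$.

## 4 Discussion and outlook

Apart from Slutsky's theorem, the only limit theorems in Appendix A are the law of large numbers and the central limit theorem for bounded i.i.d. real variables. Lemma 1 replaces both quoted results on U-statistics, the $\delta$-method for the ratio, and the separate arguments that transfer the numerator and the variance estimator from $\beta_0$ to $\hat\beta$. Lemma 2 replaces the area formula and the calculation of the derivative. Lemma 3 replaces the quoted asymptotic theory of $\hat\beta$. The case $\beta_0=0$, which the argument in [10] leaves out because it divides by $\|\beta_0\|$, reduces to Model 1.

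If one grants that $\hat\beta$ is $\sqrt n$-consistent and assumes $\mathbb E\|X_1\|<\infty$, then Lemma 3 and most of Lemma 2 can be skipped; see Remark 1. Model 2, however, contains no moment condition, and this matters.

**Proposition 1.** *Let $p=2$, $\beta_0=(1,0)^T$ and $X_i=(T_i,T_i^2G_i)^T$, where $\mathbb P(T_i>s)=1/s$ for $s\ge1$ and $G_i$ is standard normal and independent of $T_i$.*

*(a) This design satisfies the assumptions of Model 2.*

*(b) Put $z(\beta)=\mathbb P(\beta^TX_1<\beta^TX_2,\,I_1=0,\,I_2=1)$. There is $c>0$ such that $z((1,t)^T)\le z(\beta_0)-c|t|$ for $|t|\le1/3$.*

*(c) If $m=n$ and the training design is standard normal instead, then (3) fails.*

This is proved in Appendix B and is not used for Theorem 1. By (a) and (b), the differentiability of $z$ asserted in [10, Lemma 3] needs an additional hypothesis, although the theorem itself does not. Part (c) explains why we read [10] as drawing the training and test sets from one distribution.

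We use the bounded density of the direction of $D$ only once, in (9). Remark 1 does without it. We do not know whether it can be dropped in the absence of moment conditions.

## A Proofs for Section 3

We write $\mathbb E_*$ and $\mathbb P_*$ for expectation and probability given the training set. Let $a^0_{ij}$ be $a_{ij}$ with the true scores in place of the fitted ones, and put

$$\Delta_{ij}=a_{ij}-a_{ij}^0,\qquad \mu_n=\mathbb E_*\Delta_{12},\qquad \varepsilon_n=\mathbb E_*\Delta_{12}^2 .$$

The first lemma holds for any scoring rule fitted independently of the test set.

**Lemma 1.** *If (1) holds and $\varepsilon_n+n\mu_n^2\to0$ in probability, then (3) holds.*

**Proof of Lemma 1.** Put $h_{ij}=a_{ij}-A\mathbf 1_{\{I_i\ne I_j\}}$, so that $h_{ii}=0$. For $j\neq i$ put

$$\phi_i=\mathbb E\big[a^0_{ij}-A\mathbf 1_{\{I_i\ne I_j\}}\,\big|\,Z_i\big],\qquad r_{ij}=h_{ij}-\phi_i-\phi_j .$$

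The $\phi_i$ are i.i.d., bounded by $1$ and centered, with variance

$$\tau^2=\pi_0\pi_1^2\operatorname{Var}\mathbb E[k(U,V)\mid U]+\pi_0^2\pi_1\operatorname{Var}\mathbb E[k(U,V)\mid V].$$

Suppose that $\tau=0$, and let $(U',V')$ be an independent copy of $(U,V)$. Given $U$ and $U'$, the difference $k(U,V)-k(U',V)$ has mean zero and, by monotonicity, does not change sign. So it vanishes almost surely, and likewise $k(U',V)=k(U',V')$. Thus $k(U,V)$ equals an independent copy of itself, contrary to (1). Hence $\tau>0$.

We have $|r_{12}|\le3$ and $\mathbb E_*[r_{12}\mid Z_1]=\mathbb E_*[\Delta_{12}\mid Z_1]$. Therefore

$$\mathbb E_*r_{12}^2\le9,\qquad \mathbb E_*r_{12}r_{13}=\mathbb E_*\big(\mathbb E_*[\Delta_{12}\mid Z_1]\big)^2\le\varepsilon_n,\qquad \mathbb E_*r_{12}r_{34}=\mu_n^2.\tag{4}$$

Put $\bar r_i=n^{-1}\sum_{j\ne i}r_{ij}$. Expanding the squares gives

$$\mathbb E_*\Big(n^{-3/2}\sum_{i<j}r_{ij}\Big)^2\le\frac9n+\varepsilon_n+n\mu_n^2,\qquad \mathbb E_*\bar r_i^{\,2}\le\frac9n+\varepsilon_n .$$

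By the conditional Markov inequality, $n^{-3/2}\sum_{i<j}r_{ij}$ and $n^{-1}\sum_i\bar r_i^{\,2}$ tend to zero in probability.

The first of these limits settles the numerator:

$$\hat\pi_0\hat\pi_1\sqrt n\,(\hat A-A)=n^{-3/2}\sum_{i<j}h_{ij}=\frac{n-1}{n^{3/2}}\sum_i\phi_i+n^{-3/2}\sum_{i<j}r_{ij}\to\mathcal N(0,\tau^2).\tag{5}$$

In particular, $\hat\pi_0\hat\pi_1\hat v=u+o_P(1)$, where $u=(1,-A\hat\pi_1,-A\hat\pi_0)^T$.

The second limit settles the denominator. The vectors $w_i/n$ lie in $[0,2]^3$, so $\hat\Sigma$ differs from their empirical covariance matrix by $O(1/n)$. Up to $o_P(1)$, the quantity $(\hat\pi_0\hat\pi_1)^2S_A^2$ is therefore the empirical variance of the numbers

$$\frac{u^Tw_i}{n}=\frac1n\sum_jh_{ij}-2A\hat\pi_0\hat\pi_1=\frac{n-2}{n}\,\phi_i+\bar r_i+\Big(\frac1n\sum_j\phi_j-2A\hat\pi_0\hat\pi_1\Big).$$

The last bracket does not depend on $i$, and the $\bar r_i$ change the empirical standard deviation by at most $(n^{-1}\sum_i\bar r_i^{\,2})^{1/2}$. By the law of large numbers, $(\hat\pi_0\hat\pi_1)^2S_A^2\to\tau^2$ in probability. Together with (5), this gives (3). $\square$

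For Model 2, put $d_n^2=\mathbb E_*(\hat Y_1-Y_1)^2$. If $L$ has no unique maximizer, we set $\hat\beta=\beta_0$. We will see that the probability of this event tends to zero, so the convention does not affect (3).

**Lemma 2.** *In Model 2 with $\beta_0\ne0$, there is a constant $C$, depending only on $\beta_0$ and $q$, such that $\varepsilon_n\le Cd_n$ and $\mu_n^2\le4Cd_n^3$.*

**Proof of Lemma 2.** Put $\kappa=k(\hat Y_1,\hat Y_2)-k(Y_1,Y_2)$ and $M=\{\kappa\ne0\}$. Since $k(y,y')+k(y',y)=1$, we have $\Delta_{12}=\kappa\,(I_2-I_1)$. Hence

$$\varepsilon_n\le\mathbb P_*(M),\qquad \mu_n=\mathbb E_*[\kappa\,(Y_2-Y_1)].\tag{6}$$

If two real numbers $a,b$ have different signs in $\{-1,0,1\}$, then $|a|\le|a-b|$. On $M$ this applies to $Y_2-Y_1$ and $\hat Y_2-\hat Y_1$, and also to $\beta_0^TD$ and $\hat\beta^TD$. With $t=\|\hat\beta-\beta_0\|$ we obtain

$$|Y_2-Y_1|\le|\hat Y_1-Y_1|+|\hat Y_2-Y_2|\quad\text{and}\quad|\beta_0^TD|\le t\|D\|\qquad\text{on }M.\tag{7}$$

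The first inequality and the Cauchy–Schwarz inequality give

$$\mu_n^2\le4d_n^2\,\mathbb P_*(M).\tag{8}$$

The second confines the direction of $D$ to a band of width $O(t)$ around an equator of the sphere. As this direction has a bounded density,

$$\mathbb P_*(M)\le C'\min\{t,1\}.\tag{9}$$

It remains to bound $\min\{t,1\}$ by a multiple of $d_n$. Write $\hat\beta=\beta_0+tb$ with $\|b\|=1$. The function $s\mapsto f_{\beta_0+sb}(x)$ is monotone. On $[0,1]$ its derivative has modulus at least $|b^Tx|\,\omega(x)$, where $\omega(x)=\frac14\exp\{-(\|\beta_0\|+1)\|x\|\}$. So

$$d_n^2\ge\min\{t,1\}^2\cdot b^T\,\mathbb E\big[\omega(X_1)^2X_1X_1^T\big]\,b .$$

This matrix is finite because the integrand is bounded. It is positive definite because $X_1$ has a density. Thus $\mathbb P_*(M)\le Cd_n$, and (6) and (8) give the claim. $\square$

**Lemma 3.** *In Model 2, $\mathbb E\,d_n^2\le\big(34+64p\log(2m)\big)/m$.*

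**Proof of Lemma 3.** Write $f=f_{\beta_0}$. Take further independent design points $X_1',\dots,X_m'$, and let $\mathbb E_B$ denote expectation given the unordered pairs $\{\tilde X_i,X_i'\}$, $i\le m$. Given these pairs, the $W_i$ are independent, and $W_i$ takes each of the four values $w\in B_i:=\{\pm\tilde X_i,\pm X_i'\}$ with probability $f(w)/2$.

Round $f_\beta$ up to $g_\beta=\lceil mf_\beta\rceil/m$, and let $\mathcal G$ be the set of restrictions of the functions $g_\beta$ to $\bigcup_iB_i$. Such a restriction is determined by which of the $4m(m-1)$ half-spaces

$$\{\beta: f_\beta(w)>j/m\},\qquad w\in\textstyle\bigcup_iB_i,\quad 1\le j<m,$$

contain $\beta$. Now $N$ half-spaces cut $\mathbb R^p$ into at most $(N+1)^p$ cells. Indeed, the last one splits only cells that meet its boundary hyperplane, so induction gives the bound $N^p+N^{p-1}$. Hence $|\mathcal G|\le(2m)^{2p}$.

For $g\in\mathcal G$ put $H_i(g)=\sum_{B_i}(\sqrt g-\sqrt f)^2$ and $H(g)=\sum_iH_i(g)$. Since $\sum_{B_i}f=2$ and $\sum_{B_i}g\le2+4/m$,

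$$\mathbb E_B\sqrt{\frac{g(W_i)}{f(W_i)}}=\frac12\sum_{B_i}\sqrt{fg}\le1+\frac1m-\frac{H_i(g)}4\le\exp\Big\{\frac1m-\frac{H_i(g)}4\Big\}.$$

Moreover, $\prod_ig_{\hat\beta}(W_i)\ge L(\hat\beta)\ge L(\beta_0)=\prod_if(W_i)$. Therefore

$$\mathbb E_B\,e^{H(g_{\hat\beta})/4}\le\sum_{g\in\mathcal G}e^{H(g)/4}\;\mathbb E_B\prod_{i=1}^m\sqrt{\frac{g(W_i)}{f(W_i)}}\le e\,(2m)^{2p}.$$

Jensen's inequality yields $\mathbb EH(g_{\hat\beta})\le4+8p\log(2m)$. Finally, $|f_\beta-f|\le2|\sqrt{g_\beta}-\sqrt f|+1/m$, and the $X_i'$ are independent of $\hat\beta$. So

$$m\,\mathbb E\,d_n^2=\mathbb E\sum_{i=1}^m\big(f_{\hat\beta}(X_i')-f(X_i')\big)^2\le8\,\mathbb EH(g_{\hat\beta})+\frac2m\le34+64p\log(2m).\qquad\square$$

**Proof of Theorem 1.** In Model 1 we have $\varepsilon_n=\mu_n=0$, so Lemma 1 applies.

Consider Model 2. The density of $W_i$ is $f_{\beta_0}(w)(q(w)+q(-w))$, so its support contains $\pm x_1,\dots,\pm x_p$ for some basis $x_1,\dots,x_p$. By (2), $m\to\infty$. With probability tending to one, the sample thus has points close to all these $2p$ vectors, and the origin is interior to the convex hull of the $W_i$. Then $L$ is strictly log-concave and vanishes at infinity, so it has a unique maximizer.

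Let $\beta_0\neq0$. The distributions of $U$ and $V$ are both equivalent to the atomless distribution of $Y_1$. Hence $U<V$ and $U>V$ both have positive probability, and (1) holds. By Lemma 3 and (2), $d_n=o_P(n^{-1/3})$. By Lemma 2, $\varepsilon_n+n\mu_n^2\to0$ in probability, and Lemma 1 gives (3).

Let $\beta_0=0$. Then $A=1/2$ and $I_i$ is independent of $X_i$. The gradient of $\log L$ at zero is $\frac12\sum_iW_i$, which is almost surely nonzero. So $\mathbb P(\hat\beta\ne0)\to1$. Given a training set with $\hat\beta\neq0$, the fitted scores are i.i.d., atomless and independent of the classes. The statistic in (3) depends on them only through their ranks. It therefore has the same distribution as in Model 1 with uniform scores independent of the classes, where $A=1/2$ as well. $\square$

**Remark 1.** Suppose that $\beta_0\neq0$, that $X_1$ has a density and that $\mathbb E\|X_1\|<\infty$. Let $\hat\beta$ be any estimator, independent of the test set, with $t=\|\hat\beta-\beta_0\|=O_P(n^{-1/2})$. Since $|Y_2-Y_1|\le|\beta_0^TD|$, relations (6) and (7) and dominated convergence give

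$$\varepsilon_n\le\mathbb P_*\big(|\beta_0^TD|\le t\|D\|\big)=o_P(1),\qquad|\mu_n|\le t\,\mathbb E_*\big[\|D\|\mathbf 1_{\{|\beta_0^TD|\le t\|D\|\}}\big]=o_P(n^{-1/2}).$$

So (3) follows directly from Lemma 1, whatever the training design.

## B Proof for Section 4

**Proof of Proposition 1.** (a) Clearly $X_1$ has a density. Given $T_1,T_2$, the slope $\Lambda$ of $D$ is centered normal with standard deviation $\lambda=(T_1^4+T_2^4)^{1/2}/|T_1-T_2|\ge1$. Hence the density $\psi$ of $\Lambda$ is bounded, even and decreasing on $(0,\infty)$.

Put $S=\min\{T_1,T_2\}$ and $R=S/\max\{T_1,T_2\}$. Since the $\log T_i$ are standard exponential, $S$ and $R$ are independent, $\mathbb ES=2$, and $R$ is uniform on $(0,1)$. We have $\lambda\le\sqrt2\,S/(R(1-R))$ and $\mathbb P(R(1-R)<x)\le4x$. It follows that

$$l\,\psi(l)\le\mathbb P(|\Lambda|>l/2)=O(1/l)\qquad\text{as }l\to\infty.$$

So $(1+l^2)\psi(l)$, which is the density of $\arctan\Lambda$ at $\arctan l$, is bounded. The direction of $D$ therefore has a bounded density.

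(b) Apply (6) with the fixed vector $\beta=(1,t)^T$, $0<|t|\le1/3$, in place of $\hat\beta$. Ties have probability zero, so

$$2\big(z(\beta)-z(\beta_0)\big)=-\mathbb E\big[|Y_2-Y_1|\mathbf 1_M\big].$$

The event $\{T_1>1/|t|,\ tG_1<-|t|,\ T_2<2,\ tG_2>0\}$ has probability $|t|\,\mathbb P(G_1>1)/4$. On this event $\beta^TX_1<0<\beta^TX_2$, whereas $Y_1-Y_2\ge(1+e^{-3})^{-1}-(1+e^{-2})^{-1}>0$. This proves (b).

(c) For a standard normal training design, $\sqrt n(\hat\beta-\beta_0)$ has a nondegenerate centered normal limit [13, Example 5.40]. With probability tending to one, $\hat\beta$ thus orders the test points as $(1,t_n)^T$ does, where $t_n=\hat\beta_2/\hat\beta_1$ and $\sqrt n\,t_n$ has a nondegenerate normal limit.

By (6) and (9), $\varepsilon_n\to0$ in probability. By (b), $\mu_n\le-2c|t_n|$ with probability tending to one. By (4), the remainder in (5) has conditional variance at most $9/n+\varepsilon_n$, and its conditional mean is $(n-1)\mu_n/(2\sqrt n)$. Therefore

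$$\hat\pi_0\hat\pi_1\sqrt n\,(\hat A-A)\le n^{-1/2}\sum_i\phi_i-c\,|\sqrt n\,t_n|+o_P(1).$$

The first two terms on the right are independent. Hence $\liminf_n\mathbb P(\hat A<A)>1/2$, which rules out (3). $\square$
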